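\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\G{\mathbf{G}}
\def\one{\mathbf{1}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\DeclareMathOperator{\Disc}{Disc}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title[Planar unit balls with largest discriminant]{Which planar polynomial unit ball of given area has the largest discriminant?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We consider the nonnegative binary forms $g$ of even degree $d\geq4$ whose unit ball $\{\x\in\R^2:g(\x)\leq1\}$ has a prescribed area, and we find the one with largest discriminant. It is unique up to $SL_2(\R)$, and it is a multiple of $(x_1^2+x_2^2)^{d/2}-\tau\re(x_1+ix_2)^d$, where $\tau$ is determined by an explicit hypergeometric equation. The optimal ball is never convex, and $\tau\to\sqrt3/2$ as $d\to\infty$. This follows from a symmetrization theorem. The discriminant of a positive definite binary form is a product of two real invariants, and among the forms with given values of both, a form with dihedral symmetry has the largest area. A second consequence is a sharp improvement of the Lebedev--Milin inequality for functions $\prod_{k=1}^m(1-a_k\zeta)^{-1/m}$ with $|a_k|<1$. The main step is a sharp inequality between the resultant and the critical values of a finite Blaschke product, which we prove with a monotone flow.
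\end{abstract}

\maketitle

\section{Introduction}

A nonnegative form $g$ of even degree $d$ defines a unit ball $\G=\{\x:g(\x)\leq1\}$, which may or may not be convex. Lasserre \cite{lasserre} asked which of the balls of a given volume has the best defining polynomial. He showed that the $L_d$-ball has the smallest $\ell_1$-norm of coefficients. Kozhasov and Lasserre \cite{kl} then showed that the Euclidean ball has the smallest Bombieri norm.

These criteria depend on a choice of coordinates or of a scalar product. The volume does not: it is invariant under all linear maps of determinant one. A classical measure of the quality of an equation that has the same invariance is the discriminant, which is large when the roots are well separated. In the plane this leads to the following question.

\medskip
{\it Among the nonnegative binary forms of degree $d$ whose unit ball has a given area, which one has the largest discriminant?}
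\medskip

For $d\geq4$ the disc is as bad as possible, because $(x_1^2+x_2^2)^{d/2}$ has discriminant zero. We shall see that the $L_d$-ball is not the answer either.

The closest earlier work is that of Bean \cite{bean1,bean2}, motivated by Thue inequalities. For all binary forms $h$ of degree $d\geq3$ with nonzero discriminant, he proved that the area of $\{|h|\leq1\}$ is at most $3B(\frac13,\frac13)\,|\Disc h|^{-1/(d(d-1))}$. He conjectured that in each degree the extremal form has equally spaced real zeros; see also \cite{bl,mosunov}. The same form maximizes the distance to the real discriminant among real-rooted forms of given Bombieri norm \cite{kmp}.

The problem for nonnegative forms is of a different kind. Their roots come in conjugate pairs, which collide when they reach the real line. So the optimal roots must stay at a distance from that line, and both this distance and their arrangement have to be found. To our knowledge the optimal form has not been determined before for general $d$.

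\subsection*{Contribution}
Let $d=2m\geq4$ and $z=x_1+ix_2$. Every positive definite binary form of degree $d$ can be written as
\begin{equation}\label{factor}
g=\kappa\prod_{k=1}^m|z-a_k\bar z|^2,\qquad\kappa>0,\quad|a_k|<1,
\end{equation}
uniquely up to the order of the factors. Put
\begin{equation}\label{inv}
\delta(g):=\kappa\Big(m^{-m}\prod_{i<k}|a_i-a_k|^2\Big)^{\frac1{m-1}},\qquad
r(g):=\kappa\prod_{i,k}|1-a_i\bar a_k|^{\frac1m}.
\end{equation}
These are $SL_2(\R)$-invariants, and $|\Disc g|$ is a constant times $\delta^{2m-2}r^{2m}$. The first invariant collects the pairs of roots on the same side of the real line, and the second collects the pairs on opposite sides. The {\it dihedral forms}
\begin{equation}\label{model}
g_\rho:=|z^m-\rho\bar z^m|^2=(1+\rho^2)|z|^d-2\rho\re z^d,\qquad0\leq\rho<1,
\end{equation}
have $\delta=\rho$ and $r=1-\rho^2$. Hence exactly one form $g^\sharp=\lambda g_\rho$, $\lambda>0$, has the same $\delta$ and $r$ as $g$.

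(a) Our main result (Theorem \ref{th-sym}) is that {\it the unit ball of $g$ has area at most that of $g^\sharp$, with equality only if $g$ is $SL_2(\R)$-equivalent to $g^\sharp$.}

(b) We deduce the answer to the question above in every even degree $d\geq4$ (Theorem \ref{th-disc}). The optimal form is dihedral, with an explicitly characterized parameter, and its unit ball is not convex. Like the $\ell_1$-optimal form of \cite{lasserre}, it is sparse: it has three monomials in $z,\bar z$.

(c) The case $\rho=0$ of (a) is the Lebedev--Milin inequality for $\prod_k(1-a_k\zeta)^{-1/m}$. When the $a_k$ are distinct, (a) improves that inequality by the best possible factor depending only on $m$ and $\delta/r$ (Corollary \ref{cor-lm}).

(d) The key step is a sharp bound on $r(g)$ in terms of the critical values of the Blaschke product with zeros $a_k$ (Theorem \ref{th-res}).

The proof writes $g=|p|^2$ and expresses the area as an average over the real-rooted forms $\re(e^{i\varphi}p)$. For these we need the real-rooted case of the inequality conjectured by Bean. We use it only as a tool, and since we know of no published proof, we give one in \S\ref{sec-prelim}. All our results concern forms in two variables.

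\section{Notation, definitions and preliminary results}\label{sec-prelim}

Let $\D$ be the open unit disc and $\one=(1,\ldots,1)^T$. For a complex binary form $h$ of degree $k$, let $f(h)$ be the area of $\{\x\in\R^2:|h(\x)|\leq1\}$. Then
\begin{equation}\label{area}
f(h)=\frac12\int_0^{2\pi}|h(\cos\varphi,\sin\varphi)|^{-2/k}\,d\varphi=\int_\R|h(x,1)|^{-2/k}\,dx.
\end{equation}
Write $[l,l']$ for the determinant of two linear forms. If $h=\prod l_i$ and $h'=\prod l'_j$, then $\Disc h=\prod_{i<j}[l_i,l_j]^2$ and $\Res(h,h')=\prod_{i,j}[l_i,l_j']$. The quantity $f(h)|\Disc h|^{1/(k(k-1))}$ is unchanged by scalar multiplication and by substitutions in $GL_2(\R)$.

By Parseval's identity, for $v\in\D$,
\begin{equation}\label{F}
\frac1{2\pi}\int_0^{2\pi}|1+ve^{i\varphi}|^{-2/m}d\varphi=F(|v|^2),\qquad F(s):={}_2F_1\big(\tfrac1m,\tfrac1m;1;s\big).
\end{equation}
In particular $f(\lambda g_\rho)=\pi\lambda^{-1/m}F(\rho^2)$.

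Let $\mathcal P$ be the set of nonzero multiples of products $\prod_{k=1}^m(z-a_k\bar z)$ with all $a_k\in\D$. Equivalently, the roots $x_1/x_2$ of $p\in\mathcal P$ all lie in the lower half-plane. By \eqref{factor}, $g=p\bar p$ for some $p\in\mathcal P$. Put $K:=2^{m(m-1)}m^m$. Since $|[z,\bar z]|=2$,
\[|\Disc p|=K\delta^{m-1},\qquad|\Res(p,\bar p)|=2^{m^2}r^m.\]
This shows that $\delta$ and $r$ are $SL_2(\R)$-invariant, and that
\begin{equation}\label{disc-split}
|\Disc g|=|\Disc p|^2\,|\Res(p,\bar p)|^2=2^{d(d-1)}m^{d}\,\delta^{2m-2}r^{2m}.
\end{equation}

The {\it pencil} of $p\in\mathcal P$ is the real span of $\re p$ and $\im p$. As $z$ runs over half of the unit circle, the argument of each factor $z-a_k\bar z$ increases strictly, by $\pi$ in total. Therefore {\it every nonzero member of the pencil has $m$ distinct real zeros} in the projective line.

Consider $v\mapsto\Disc(p-v\bar p)$ as a polynomial of formal degree $2m-2$. By the last remark it has no zero on $|v|=1$. By conjugation, its zeros on the Riemann sphere are symmetric under $v\mapsto1/\bar v$. So there are $c>0$ and $v_1,\ldots,v_{m-1}\in\D$ with
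\begin{equation}\label{crit}
|\Disc(p-v\bar p)|=Kc^{m-1}\prod_{j=1}^{m-1}|v-v_j|\,|1-\bar v_jv|,\qquad v\in\C.
\end{equation}
For $p=z^m$ one has $c=1$ and all $v_j=0$. Taking $v=0$ and $v=-\bar\omega/\omega$ in \eqref{crit} gives
\begin{align}
\delta&=c\prod_j|v_j|^{1/(m-1)},\label{delta-c}\\
\Disc\re(\omega p)&=\Disc(\re z^m)\;c^{m-1}\prod_j|\bar\omega+v_j\omega|^2,\qquad\omega\in\C.\label{disc-pencil}
\end{align}
In the variable $\zeta=z/\bar z$, the quotient $p/\bar p$ is a Blaschke product with zeros $a_k$. At a critical value $v$ the form $p-v\bar p$ has a multiple root, so every critical value in $\D$ is one of the $v_j$.

\subsection*{A preliminary result}
The interpretation of $f$ as the perimeter of an equiangular polygon is due to Bean \cite{bean2}; see also \cite{bl}. Side lengths serve as linear coordinates on such polygons in Bavard and Ghys \cite{bg}. We use the fact that a negative power of the discriminant is convex in these coordinates.

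\begin{theorem}\label{th-real}
Let $q$ be a real form of degree $m\geq3$ with $m$ distinct real zeros. Then
\[f(q)\,(\Disc q)^{\frac1{m(m-1)}}\leq f(\re z^m)\,(\Disc\re z^m)^{\frac1{m(m-1)}}.\]
\end{theorem}

\begin{proof}
We may assume that $q(x,1)=\prod_k(x-y_k)$ with $y_1<\cdots<y_m$. Put $\mu=2/m$, $\nu=2/(m(m-1))$ and
\[\Phi(\y)=\prod_{i<k}|y_i-y_k|^{-\nu},\qquad\ell_k(\y)=\int_{y_k}^{y_{k+1}}\prod_i|x-y_i|^{-\mu}dx,\]
where the $m$-th integral runs from $y_m$ through $\infty$ to $y_1$. We must maximize $f(q)/\Phi=\sum_k\ell_k/\Phi$.

{\it Step 1: $\Phi$ is a smooth function of $\ell$.} By the Schwarz--Christoffel theorem \cite[Ch.~V]{nehari}, $S(x)=\int_\infty^x\prod_i(t-y_i)^{-\mu}dt$ maps the upper half-plane conformally onto a convex equiangular $m$-gon. Its sides have lengths $\ell_k$, and their directions do not depend on $\y$. Every such polygon arises in this way up to similarity, and $\ell$ is homogeneous of degree $-1$ in $\y$. So the range of $\ell$ is the $(m-2)$-dimensional convex cone
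\[\mathcal K=\Big\{\ell\in(0,\infty)^m:\sum_k\ell_ke^{2\pi ik/m}=0\Big\}.\]
Suppose that $\ell(\y')$ equals $\ell(\y)$ up to a cyclic shift. Then the two polygons are congruent, so a real M\"obius map sends $\{y_k\}$ onto $\{y_k'\}$. Hence $f/\Phi$ takes the same value at $\y$ and $\y'$. So does $f$, and therefore so does $\Phi$. Thus $\Phi=\Psi\circ\ell$, where $\Psi:\mathcal K\to\R$ is cyclically invariant and homogeneous of degree one.

To see that $\Psi$ is smooth, we check that $\ell$ is a submersion. Let $d\ell(\xi)=0$, and let a dot denote the derivative in the direction $\xi$. All vertices have the same velocity $c_0$, so $(\dot S-c_0)/S'$ is real on $\R\setminus\{y_k\}$. This function is $O(x^2)$ at infinity. It tends to $-\xi_k$ at $y_k$, because $S(x)-S(y_k)$ is $(x-y_k)^{1-\mu}$ times a nonvanishing analytic function of $(x,\y)$. By reflection it is a real polynomial of degree at most two. So $\ker d\ell$ lies in the span of $\one$, $\y$ and $(y_k^2)_k$. It does not contain $\y$, so $d\ell$ has rank $m-2$.

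{\it Step 2: $\Psi$ is convex.} We have the Euler--Poisson--Darboux equations
\[\partial_i\partial_k\ell=\mu\,\frac{\partial_i\ell-\partial_k\ell}{y_i-y_k},\qquad i\neq k.\]
For $\ell_1,\ldots,\ell_{m-1}$ they follow by differentiating the integrand when the exponent $\mu$ is below $-2$, and then for all $\mu<1$ by analytic continuation. They hold for $\ell_m$ by the linear relation that defines $\mathcal K$.

Put $H_{ik}=\Psi''(\partial_i\ell,\partial_k\ell)$ and $b_i=\sum_{k\neq i}(y_i-y_k)^{-1}$. For $i\neq k$ the chain rule gives
\[H_{ik}=\partial_i\partial_k\Phi-\mu\frac{\partial_i\Phi-\partial_k\Phi}{y_i-y_k}
=\nu\Phi\Big(\nu b_ib_k-\frac{1-2\mu}{(y_i-y_k)^2}-\sum_{l\neq i,k}\frac\mu{(y_i-y_l)(y_k-y_l)}\Big).\]
Translation invariance gives $H\one=0$, so $\xi^TH\xi=-\sum_{i<k}H_{ik}(\xi_i-\xi_k)^2$. Put
\[e_{ik}=\frac{\xi_i-\xi_k}{y_i-y_k},\qquad\sigma_i=\sum_{k\neq i}e_{ik},\qquad\sigma=\sum_{i<k}e_{ik}=\sum_ib_i\xi_i.\]
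Since $\sum b_i=0$, we have $-\sum_{i<k}b_ib_k(\xi_i-\xi_k)^2=\sigma^2$. For each triple of indices,
\[\sum_{\rm cyclic}\frac{(\xi_i-\xi_k)^2}{(y_i-y_l)(y_k-y_l)}=-\sum_{\rm cyclic}e_{li}e_{lk}.\]
Indeed, let $A_1,A_2,A_3$ and $B_1,B_2,B_3$ be the cyclic differences of the $y$'s and of the $\xi$'s. The identity reads $\sum_{\rm cyclic}A_1(B_1^2-B_2B_3)=0$. It holds because the three brackets are equal and $\sum A_i=0$. We obtain
\begin{equation}\label{hess}
\frac{\xi^TH\xi}{\nu\Phi}=\frac{m-2}m\sum_{i<k}e_{ik}^2-\frac1m\Big(\sum_i\sigma_i^2-\frac{2\sigma^2}{m-1}\Big).
\end{equation}
The orthogonal projection of $(e_{ik})_{i<k}$ onto the arrays of the form $(t_i+t_k)_{i<k}$ has $t_i=(\sigma_i-\frac\sigma{m-1})/(m-2)$. Its squared norm $\sum t_i\sigma_i$ is the last bracket in \eqref{hess} divided by $m-2$. So \eqref{hess} is nonnegative. As $d\ell$ is onto, $\Psi$ is convex.

{\it Step 3.} Averaging $\ell$ over its cyclic shifts preserves $\sum\ell_k$ and does not increase $\Psi$. So $\sum\ell_k/\Psi(\ell)$ is largest when all $\ell_k$ are equal. This is the case for $\re z^m$, because $\ell_k$ is the area of the part of $\{|q|\leq1\}$ between two consecutive zero lines.
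\end{proof}

\section{The resultant and the critical values}

Formula \eqref{delta-c} expresses $\delta$ through $c$ and the $v_j$. For $r$ we have the following inequality instead.

\begin{theorem}\label{th-res}
Let $m\geq2$ and $p\in\mathcal P$, and let $c$ and $v_j$ be as in \eqref{crit}. Then
\begin{equation}\label{res-ineq}
r(p\bar p)\leq c\prod_{j=1}^{m-1}(1-|v_j|^2)^{1/(m-1)}.
\end{equation}
\end{theorem}

Equality holds for $p=z^m-\rho\bar z^m$, where $c=1$ and $v_j=-\rho$. To prove the theorem we deform $p$ so that the $v_j$ move closer together, and show that the ratio of the two sides of \eqref{res-ineq} does not decrease.

\subsection*{Two invariants of a pencil}
Throughout, a pencil is the pencil of some $p\in\mathcal P$. Let $(A,B)$ be a basis. The form $\Disc(t_1A+t_2B)$ is a product of $m-1$ positive definite quadratic forms $Q_j(t_1,t_2)$. Put
\[J:=|\Res(A,B)|^{m-1}\prod_j(\det Q_j)^{-m/2}.\]
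A change of basis with determinant $\epsilon$ multiplies $|\Res|$ by $|\epsilon|^m$ and $\prod\sqrt{\det Q_j}$ by $|\epsilon|^{m-1}$. For a real substitution in $\x$, the factors are $|\epsilon|^{m^2}$ and $|\epsilon|^{m(m-1)}$. So $J$ depends only on the pencil, and it is $GL_2(\R)$-invariant.

Let $J_0$ be the value of $J$ for $p=z^m$. The quadratic form $\omega\mapsto|\bar\omega+v\omega|^2$ has determinant $(1-|v|^2)^2$. Hence \eqref{disc-pencil} gives
\begin{equation}\label{J}
\frac J{J_0}=\Big(\frac{r^{m-1}}{c^{m-1}\prod_j(1-|v_j|^2)}\Big)^m,
\end{equation}
and we must show that $J\leq J_0$.

The second invariant, denoted $\diam$, is the hyperbolic diameter of the set of zeros of $t\mapsto\Disc(A-tB)$ in the upper half-plane. It has the same invariance properties as $J$, and it equals the hyperbolic diameter of $\{v_j\}$ in $\D$. Both $J$ and $\diam$ are continuous functions of $p$.

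After a rotation, and with $x_2=1$, a pencil has a basis $(q,h)$ with $q=\prod_k(x-y_k)$ and $\deg h<m$. The Wronskian $U=q'h-qh'$ has no real zero, since no member of the pencil has a double root. Changing the sign of $h$ if necessary, we get
\begin{equation}\label{u}
u(x):=\frac{h(x)}{q(x)}=\sum_{k=1}^m\frac{w_k}{x-y_k},\qquad w_k=\frac{U(y_k)}{q'(y_k)^2}>0.
\end{equation}
Conversely, any distinct real $y_k$ and any $w_k>0$ define a pencil. Indeed $u$ exchanges the two half-planes, so $q+ih\in\mathcal P$.

The polynomial $U=-q^2u'$ has degree $2m-2$, so $u$ has $m-1$ critical points in the upper half-plane, counted with multiplicity. Let $u_1,\ldots,u_{m-1}$ be the corresponding critical values, and put $q_t=q-th$. At the roots of $q_t$ we have $U=q_t'h$. So the product of $U$ over these roots is $\pm\Disc(q_t)\Res(q,h)$. It is also a constant times the product of $q_t=q(1-tu)$ over the roots of $U$. Hence
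\begin{equation}\label{Dt}
\Disc q_t=\Disc q\,\prod_j(1-tu_j)(1-t\bar u_j).
\end{equation}
Since $|\Res(q,h)|=\Disc q\prod_kw_k$, it follows that
\begin{equation}\label{logJ}
\log J=X-m\sum_j\log|\im u_j|,\qquad X:=(m-1)\sum_k\log w_k-2\sum_{i<k}\log|y_i-y_k|.
\end{equation}

\begin{lem}\label{lem-zero}
If $v_1=\cdots=v_{m-1}$, then $J=J_0$ and $p\bar p$ is $SL_2(\R)$-equivalent to some $\lambda g_\rho$.
\end{lem}
\begin{proof}
Here $\diam=0$, so all $u_j$ are equal by \eqref{Dt}. A critical point of order $k$ in the upper half-plane is then a zero of order $k+1$ of $q-h/u_1$. The orders $k$ add up to $m-1$ and the degree is $m$. So there is a single such point, and $q-h/u_1$ is the $m$-th power of a nonreal linear form.

A real substitution turns this linear form into $z$, and the pencil into that of $z^m$. Thus $J=J_0$, and $p$ becomes $C_1z^m+C_2\bar z^m$ with $|C_1|\neq|C_2|$. After a rotation, $p\bar p$ is a multiple of some $g_\rho$. As $g_\rho$ is homogeneous and even in $x_2$, the substitution can be taken in $SL_2(\R)$.
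\end{proof}

\begin{lem}\label{lem-compact}
For each $R<\infty$ there is $R'<1$ with the following property. Every pencil with $\diam\leq R$ is $GL_2(\R)$-equivalent to the pencil of a product $\prod_k(z-a_k\bar z)$ with all $|a_k|\leq R'$.
\end{lem}
\begin{proof}
The form $p-v_1\bar p$ belongs to $\mathcal P$ and has the same pencil as $p$. So we may assume that $v_1=0$. Then all $|v_j|\leq R_0$, where $R_0\in(0,1)$ depends only on $R$. Fix $R_1\in(R_0,1)$, and let $\Lambda$ be the length of the circle $|v|=R_1$ in the hyperbolic metric of the annulus $\mathcal A=\{R_0<|v|<1\}$.

The Blaschke product $b=p/\bar p$ is an unbranched covering of degree $m$ over $\{R_0<|v|\leq1\}$. The preimage of the unit circle is connected, so $\Gamma=\{|b|=R_1\}$ is a single closed curve. Its hyperbolic length is $m\Lambda$ in $b^{-1}(\mathcal A)$, and hence at most $m\Lambda$ in $\D$ by the Schwarz--Pick lemma. Thus $\Gamma$ lies in a closed hyperbolic disc of radius $m\Lambda$. So does the set $\{|b|<R_1\}$, which is relatively compact in $\D$, has its boundary in $\Gamma$, and contains all the $a_k$.

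Finally, $SL_2(\R)$ acts on $\zeta$ by all automorphisms of $\D$, so we can move $a_1$ to $0$.
\end{proof}

\subsection*{A spectral estimate}
Let $N$ be the $m\times m$ matrix with zero diagonal and $N_{kl}=w_l/(y_k-y_l)$ for $k\neq l$. Put $\alpha=N\one$ and $\beta=N^T\one$, and let $\|N\|$ be the Frobenius norm.

\begin{lem}\label{lem-schur}
$\displaystyle2m\sum_j(\re u_j)^2\leq m\big(2|\alpha|^2+\|N\|^2+\tr N^2\big)-|\alpha-\beta|^2.$
\end{lem}
\begin{proof}
For real $t$ the roots $y_k(t)$ of $q_t$ are real and simple, and $y_k'(0)=w_k$. The monic polynomials $E_k(t;x)=q_t(x)/(x-y_k(t))$ form a basis of the polynomials of degree less than $m$. Write $E(t;x)=T(t)E(0;x)$. Comparing leading coefficients gives $T(t)\one=\one$. Evaluating at the roots shows that the coefficient matrix of $E(t;\cdot)$ has squared determinant $\Disc q_t$. So $\det T(t)^2=\Disc q_t/\Disc q$. Moreover, at $t=0$,
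\[\partial_tE_k=-\sum_{l\neq k}\frac{w_l\,q}{(x-y_k)(x-y_l)}=\sum_{l\neq k}N_{kl}(E_l-E_k).\]
Thus $L:=T'(0)=N-{\rm diag}(\alpha)$.

Let $P=I-\one\one^T/m$ and $M(t)=T(t)^TPT(t)$. The classical B\'ezoutian identity
\[E(t;x)^TP\,E(t;x')=\frac{q_t(x)q_t'(x')-q_t'(x)q_t(x')}{x-x'}-\frac{q_t'(x)q_t'(x')}m\]
shows that $M(t)$ is a polynomial of degree at most two in $t$. It is positive semidefinite and annihilates $\one$. Its restriction to $\one^\perp$ is $I+tM_1+t^2M_2$, where $M_1=P(L+L^T)P$. Because $T(t)\one=\one$, this restriction has determinant $\det T(t)^2$. By \eqref{Dt}, the matrix polynomial $s^2I+sM_1+M_2$ therefore has determinant $\prod_j(s-u_j)(s-\bar u_j)$, and it is positive semidefinite for real $s$.

A monic Hermitian matrix polynomial that is positive semidefinite on $\R$ equals $Q(s)^*Q(s)$ on $\R$ for some monic matrix polynomial $Q$ \cite[Ch.~12]{glr}. So
\[s^2I+sM_1+M_2=(sI-V^*)(sI-V)\]
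for some complex matrix $V$. The eigenvalues of $V$ have real parts $\re u_j$, and $V+V^*=-M_1$. Take a unitary basis in which $V$ is triangular, as in Schur's inequality. The diagonal entries of $-M_1$ are then $2\re u_j$, so $4\sum_j(\re u_j)^2\leq\tr M_1^2$.

Finally $(L+L^T)\one=\beta-\alpha$ is orthogonal to $\one$. Hence
\[\tr M_1^2=\tr(L+L^T)^2-\tfrac2m|\alpha-\beta|^2=4|\alpha|^2+2\|N\|^2+2\tr N^2-\tfrac2m|\alpha-\beta|^2.\qedhere\]
\end{proof}

\subsection*{A monotone flow}
The next deformation is Loewner's slit variation, lifted through the rational map $u$.

\begin{lem}\label{lem-flow}
Every pencil with $\diam>0$ can be deformed so that $\diam$ decreases strictly and $J$ does not decrease.
\end{lem}
\begin{proof}
Put $\eta(x)=\sum_kw_k^2/(x-y_k)$ and consider the equation
\begin{equation}\label{flow}
\dot u=u^3+\eta\,u',
\end{equation}
where the dot is the derivative in a time variable $\tau$. With $\xi=x-y_i$, we have the expansions
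\[u=w_i\xi^{-1}+\alpha_i+\alpha_i'\xi+\cdots,\qquad\eta=w_i^2\xi^{-1}+\gamma_i+\gamma_i'\xi+\cdots,\]
where
\[\alpha_i'=-\sum_{k\neq i}\frac{w_k}{(y_i-y_k)^2},\qquad\gamma_i=\sum_{k\neq i}\frac{w_k^2}{y_i-y_k},\qquad\gamma_i'=-\sum_{k\neq i}\frac{w_k^2}{(y_i-y_k)^2}.\]
The triple poles on the right of \eqref{flow} cancel, and both sides vanish at infinity. So \eqref{flow} is equivalent to the system
\begin{equation}\label{ode}
\dot y_i=3w_i\alpha_i-\gamma_i,\qquad\dot w_i/w_i=3\alpha_i^2+4w_i\alpha_i'-\gamma_i',
\end{equation}
which has a solution for small $\tau\geq0$.

{\it The critical values.} Near a nonreal point, the flow of $\dot x=-\eta(x)$ is biholomorphic for small $\tau$. Along its trajectories $du/d\tau=u^3$. It therefore carries critical points of $u$ to critical points of the same order, and $\dot u_j=u_j^3$. So the zeros $t_j=1/u_j$ of \eqref{Dt} in the upper half-plane move by the map $t\mapsto\sqrt{t^2-2\tau}$. For $\tau>0$ this maps the half-plane onto a slit half-plane, and hence strictly decreases hyperbolic distances. Thus $\diam$ decreases strictly.

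{\it The derivative of $J$.} Since $\im(u_j^3)/\im u_j=\re(u_j^2)+2(\re u_j)^2$, formula \eqref{logJ} gives
\begin{equation}\label{dJ}
\frac d{d\tau}\log J=\dot X-m\sum_j\re(u_j^2)-2m\sum_j(\re u_j)^2.
\end{equation}
We compute the first two terms, using $\sum_iw_i\alpha_i'=\tr N^2$ and $\sum_i\gamma_i'=-\|N\|^2$.

The function $u^2u''/u'$ is $O(x^{-3})$ at infinity and has residue $-2\alpha_i^2-6w_i\alpha_i'$ at $y_i$. Its residues at the critical points add up to $2\sum_j\re(u_j^2)$. Therefore
\begin{equation}\label{sumsq}
\sum_j\re(u_j^2)=|\alpha|^2+3\tr N^2.
\end{equation}
Next,
\begin{align*}
\sum_{i<k}\frac{w_i\alpha_i-w_k\alpha_k}{y_i-y_k}&=-\alpha\cdot\beta,\\
\sum_{i<k}\frac{\gamma_i-\gamma_k}{y_i-y_k}&=\|N\|^2-\sum_l\sum_{i<k}N_{il}N_{kl}=\tfrac32\|N\|^2-\tfrac12|\beta|^2.
\end{align*}
So by \eqref{ode},
\begin{equation}\label{dX}
\dot X=(m-1)\big(3|\alpha|^2+4\tr N^2+\|N\|^2\big)+6\,\alpha\cdot\beta+3\|N\|^2-|\beta|^2.
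\end{equation}
For distinct $i,k,l$, partial fractions give $N_{ki}N_{kl}=N_{kl}N_{li}+N_{ki}N_{il}$. Summing over all such ordered triples yields
\begin{equation}\label{rel}
|\alpha|^2-\|N\|^2=2\,\alpha\cdot\beta-2\tr N^2.
\end{equation}
From \eqref{sumsq}, \eqref{dX} and then \eqref{rel},
\begin{align*}
\dot X-m\sum_j\re(u_j^2)&=(2m-3)|\alpha|^2+(m-4)\tr N^2+(m+2)\|N\|^2+6\,\alpha\cdot\beta-|\beta|^2\\
&=m\big(2|\alpha|^2+\|N\|^2+\tr N^2\big)-|\alpha-\beta|^2.
\end{align*}
This is exactly the right side in Lemma \ref{lem-schur}. So \eqref{dJ} is nonnegative at every time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-res}]
Fix $R<\infty$ and $\epsilon>0$. By Lemma \ref{lem-compact}, the function $\log J-\epsilon\diam$ attains its maximum on the set of pencils with $\diam\leq R$. By Lemma \ref{lem-flow} a maximizer has $\diam=0$, so by Lemma \ref{lem-zero} the maximum is $\log J_0$. Letting $\epsilon\to0$ gives $J\leq J_0$ on this set. As $R$ is arbitrary, \eqref{res-ineq} follows from \eqref{J}.
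\end{proof}

\section{The two-invariant formulation}

For $s,\theta\in[0,1)$, with the convention $0^0=1$, define
\begin{equation}\label{W}
W_\theta(s):=F(s)\,s^{\frac\theta{2m}}(1-s)^{\frac{1-\theta}m},\qquad
\Theta(s):=\frac{2s}{1+s}\Big(1-m(1-s)\frac{F'(s)}{F(s)}\Big).
\end{equation}
By Lemma \ref{lem-app}, each $s\in[0,1)$ is the unique maximizer of $W_{\Theta(s)}$.

\begin{theorem}\label{th-sym}
Let $g$ be a positive definite binary form of degree $2m\geq4$. Define $\lambda>0$ and $\rho\in[0,1)$ by $\lambda\rho=\delta(g)$ and $\lambda(1-\rho^2)=r(g)$. Then
\begin{equation}\label{sym}
f(g)\leq f(\lambda g_\rho)=\pi\lambda^{-1/m}F(\rho^2).
\end{equation}
Equality holds if and only if $g$ is $SL_2(\R)$-equivalent to $\lambda g_\rho$.
\end{theorem}
\begin{proof}
Write $g=p\bar p$ with $p\in\mathcal P$. Suppose first that all $v_j$ are equal, which is always so when $m=2$. By Lemma \ref{lem-zero}, $g$ is equivalent to a multiple of a dihedral form. This multiple is $\lambda g_\rho$, because $\delta$ and $r$ are invariant. Equivalent forms have the same area. So it remains to prove that \eqref{sym} holds strictly when $m\geq3$ and the $v_j$ are not all equal.

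Let $C$ be the mean value of $|\cos\varphi|^{-2/m}$, which is finite as $m\geq3$. On $\R^2$ we have $|\re(e^{i\varphi}p)|=g^{1/2}|\cos(\varphi+\arg p)|$. By \eqref{area} and Fubini's theorem,
\[\frac1{2\pi}\int_0^{2\pi}f\big(\re(e^{i\varphi}p)\big)\,d\varphi=Cf(g),\qquad f(\re z^m)=C\pi.\]
Apply Theorem \ref{th-real} and \eqref{disc-pencil} to each $\re(e^{i\varphi}p)$, and then use H\"older's inequality and \eqref{F}:
\begin{equation}\label{holder}
\begin{split}
f(g)&\leq\pi c^{-1/m}\,\frac1{2\pi}\int_0^{2\pi}\prod_j|1+v_je^{2i\varphi}|^{-\frac2{m(m-1)}}\,d\varphi\\
&<\pi c^{-1/m}\prod_jF(|v_j|^2)^{\frac1{m-1}}.
\end{split}
\end{equation}
The second inequality is strict. Indeed the functions $|1+v_je^{2i\varphi}|^2$ are proportional only if the numbers $v_j/(1+|v_j|^2)$ are equal, that is, only if the $v_j$ are equal.

Let $\theta=\Theta(\rho^2)\in[0,1)$. Multiply \eqref{holder} by the power $\theta/m$ of \eqref{delta-c} and by the power $(1-\theta)/m$ of \eqref{res-ineq}. These factors are positive, since $\delta=0$ forces $\theta=0$. The number $c$ cancels, and Lemma \ref{lem-app} gives
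\[f(g)\,\delta^{\frac\theta m}r^{\frac{1-\theta}m}<\pi\prod_jW_\theta(|v_j|^2)^{\frac1{m-1}}\leq\pi W_\theta(\rho^2)=f(\lambda g_\rho)\,\delta^{\frac\theta m}r^{\frac{1-\theta}m}.\qedhere\]
\end{proof}

So every dihedral form solves an extremal problem. Taking $\kappa=1$ in \eqref{factor} and \eqref{inv}, we can restate the theorem for points of the disc.

\begin{cor}\label{cor-lm}
Let $m\geq2$ and $a_1,\ldots,a_m\in\D$, and define $\rho\in[0,1)$ by $\rho/(1-\rho^2)=\delta/r$. Then
\[\frac1{2\pi}\int_0^{2\pi}\prod_k|1-a_ke^{i\varphi}|^{-2/m}d\varphi\leq W_0(\rho^2)\prod_{i,k}|1-a_i\bar a_k|^{-1/m^2},\]
with equality when the $a_k$ are the roots of $\zeta^m=\rho$. If the $a_k$ are distinct, then $W_0(\rho^2)<1$.
\end{cor}
\begin{proof}
Substitute $\lambda=r/(1-\rho^2)$ in \eqref{sym}. The last claim is Lemma \ref{lem-app} with $s=0$.
\end{proof}

Without the factor $W_0(\rho^2)$, this is the first Lebedev--Milin inequality \cite[Ch.~5]{duren} for the function $\prod_k(1-a_k\zeta)^{-1/m}$.

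\section{The discriminant formulation}

Given an area $A_0\in(0,\infty)$, the question of the introduction is the problem
\[\mathbf P:\qquad\sup_g\,\{\,|\Disc g|:\ f(g)=A_0;\ g\text{ a nonnegative binary form of degree }d\,\}.\]

\begin{theorem}\label{th-disc}
Let $d=2m\geq4$, and let $s_d\in(0,1)$ be the unique solution of
\begin{equation}\label{sd}
\Theta(s)=\frac{m-1}{2m-1}.
\end{equation}
Every nonnegative binary form $g$ of degree $d$ with $f(g)<\infty$ satisfies
\[f(g)\,|\Disc g|^{\frac1{d(d-1)}}\leq C_d:=2\pi\,m^{\frac1{d-1}}F(s_d)\big(s_d^{m-1}(1-s_d)^d\big)^{\frac1{d(d-1)}}.\]
Equality holds if and only if $g$ is $SL_2(\R)$-equivalent to a positive multiple of
\[g^*(\x)=(x_1^2+x_2^2)^m-\tau_d\re(x_1+ix_2)^d,\qquad\tau_d:=\frac{2\sqrt{s_d}}{1+s_d}.\]
In particular $\mathbf P$ has an optimal solution, which is unique up to $SL_2(\R)$.
\end{theorem}
\begin{proof}
Put $\theta=(m-1)/(2m-1)$. As $0<\theta<1/2$, Lemma \ref{lem-app} shows that $s_d$ exists and is unique. A real zero of a nonnegative form is multiple, and then $\Disc g=0$. So we may assume that $g$ is positive definite. By \eqref{disc-split},
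\[|\Disc g|^{\frac1{d(d-1)}}=2m^{\frac1{d-1}}\,\delta^{\frac\theta m}r^{\frac{1-\theta}m}.\]
Theorem \ref{th-sym} and Lemma \ref{lem-app} now give
\[f(g)\,|\Disc g|^{\frac1{d(d-1)}}\leq2\pi m^{\frac1{d-1}}W_\theta(\rho^2)\leq2\pi m^{\frac1{d-1}}W_\theta(s_d)=C_d.\]
Both inequalities are equalities exactly when $g$ is equivalent to $\lambda g_\rho$ and $\rho^2=s_d$. In that case $g_\rho=(1+s_d)\,g^*$ by \eqref{model}.
\end{proof}

\begin{cor}
For every even $d\geq4$ the optimal ball is not convex. In particular it is not a linear image of the $L_d$-ball. As $d\to\infty$, we have $\tau_d\to\sqrt3/2$ and $C_d\to2\pi$.
\end{cor}
\begin{proof}
By \eqref{sd} and \eqref{bounds}, $2s_d/(1+s_d)\geq1/3$. So $s_d\geq1/5$ and $\tau_d\geq\sqrt5/3$. On the unit circle the gauge of the ball of $g^*$ is $\chi(\varphi)=(1-\tau_d\cos d\varphi)^{1/d}$. Convexity would require $\chi+\chi''\geq0$. At $\varphi=\pi/d$ this means $\tau_d\leq1/(d-1)\leq1/3$, which is false.

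The same two formulas show that $2s_d/(1+s_d)\to1/2$. Hence $s_d\to1/3$ and $\tau_d\to\sqrt3/2$. The nonconstant Taylor coefficients of $F$ lie in $(0,m^{-2}]$, so $F(s_d)\to1$ and $C_d\to2\pi$.
\end{proof}

\begin{ex}
Let $d=4$. In terms of the complete elliptic integrals with parameter $s$, equation \eqref{sd} reads $6\,\mathrm E(s)=(5-s)\,\mathrm K(s)$. Numerically $s_4\approx0.45$ and $C_4\approx7.01$. For comparison, $f\,|\Disc|^{1/12}$ is about $5.89$ for $x_1^4+x_2^4$, and about $11.77$ for the indefinite form $\re z^4$. After a rotation by $\pi/4$, the optimal form is proportional to $x_1^4+x_2^4-t\,x_1^2x_2^2$ with $t\approx1.84$. Its ball is a four-pointed star, close to the one drawn in \cite[Figure~1]{lasserre} as an example of nonconvexity.
\end{ex}

\section{Appendix}

\begin{lem}\label{lem-app}
Let $m\geq2$. The function $\Theta$ in \eqref{W} is continuous and strictly increasing on $[0,1)$, and
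\begin{equation}\label{bounds}
\Big(1-\frac1m\Big)\frac{2s}{1+s}\leq\Theta(s)\leq\frac{2s}{1+s}.
\end{equation}
In particular its range contains $[0,\frac12)$ and is contained in $[0,1)$. Each $s\in[0,1)$ is the unique maximizer of $W_{\Theta(s)}$ on $[0,1)$.
\end{lem}
\begin{proof}
Write $F(s)=\sum_kF_ks^k$. Then $F_0=1$ and $F_{k+1}=F_k\,(k+\frac1m)^2/(k+1)^2$. Hence
\[(1-s)F'(s)=\sum_k\epsilon_kF_ks^k,\qquad\epsilon_k=\frac2m-1+\frac{(1-1/m)^2}{k+1}.\]
So $\psi(s):=(1-s)F'(s)/F(s)$ is the mean of the strictly decreasing sequence $\epsilon_k$ for the probability weights $F_ks^k/F(s)$. For $s>0$, the quantity $s\psi'(s)$ is the covariance of $k$ and $\epsilon_k$, which is negative. Thus $\psi$ decreases from $\psi(0)=m^{-2}$, and it is positive because $F'>0$. Since $\Theta=\frac{2s}{1+s}(1-m\psi)$, this proves \eqref{bounds} and the monotonicity.

Finally, for $0<t<1$,
\[m\,\frac{W_\theta'(t)}{W_\theta(t)}=m\frac{F'(t)}{F(t)}+\frac\theta{2t}-\frac{1-\theta}{1-t}=\frac{1+t}{2t(1-t)}\,\big(\theta-\Theta(t)\big).\]
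When $\theta=\Theta(s)$, this is positive for $t<s$ and negative for $t>s$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bg} C. Bavard and \'E. Ghys, Polygones du plan et poly\`edres hyperboliques, {\it Geom. Dedicata} 43 (1992).
\bibitem{bean1} M. A. Bean, An isoperimetric inequality related to Thue's equation, {\it Bull. Amer. Math. Soc.} 31 (1994); arXiv:math/9410213.
\bibitem{bean2} M. A. Bean, Binary forms, hypergeometric functions and the Schwarz--Christoffel mapping formula, {\it Trans. Amer. Math. Soc.} 347 (1995), 4959--4983.
\bibitem{bl} M. A. Bean and R. S. Laugesen, Binary forms, equiangular polygons and harmonic measure, {\it Rocky Mountain J. Math.} 30 (2000).
\bibitem{duren} P. L. Duren, {\it Univalent Functions}, Springer, 1983.
\bibitem{glr} I. Gohberg, P. Lancaster and L. Rodman, {\it Matrix Polynomials}, Academic Press, 1982.
\bibitem{kl} K. Kozhasov and J. B. Lasserre, Nonnegative forms with sublevel sets of minimal volume, arXiv:1909.10935.
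\bibitem{kmp} K. Kozhasov, B. Mourrain and A. Parusi\'nski, On the distance to discriminants and osculating varieties, arXiv:2610.06538.
\bibitem{lasserre} J. B. Lasserre, Unit balls of constant volume: which one has optimal representation?, arXiv:1408.1324.
\bibitem{mosunov} A. Mosunov, On the area of the fundamental region of a binary form associated with algebraic trigonometric quantities, arXiv:2012.13274.
\bibitem{nehari} Z. Nehari, {\it Conformal Mapping}, McGraw-Hill, 1952.
\end{thebibliography}
\end{document}
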